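\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\D}{\mathcal D}
\newcommand{\PP}{\mathcal P}
\newcommand{\Al}{\mathfrak A}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bi}{\mathbf i}

\begin{document}

\title{Exact controllability of linear time-symmetric doubly stochastic systems and sample-wise initial-terminal state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the linear time-symmetric doubly stochastic control systems with constant coefficients whose initial and terminal states can both be prescribed as arbitrary square integrable random variables. All dimensions are arbitrary, and no monotonicity or contraction condition is imposed. Exact controllability is independent of the horizon. It is equivalent to a rank condition on the noise coefficients together with a Hautus test whose spectral parameters are matrices. For scalar noises and every state dimension $n\geq2$, a generic linear backward doubly stochastic equation is exactly controllable by one scalar square integrable control, whereas an It\^o equation needs at least $n$. For systems satisfying the criterion, and for their sufficiently small nonlinear perturbations, we derive a maximum principle with unconstrained controls and almost sure convex state constraints at both ends.
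\end{abstract}

\textbf{Keywords} Time-symmetric forward-backward doubly stochastic differential equations, Exact controllability, Kalman and Hautus conditions, State constraints, Stochastic maximum principle.

\textbf{AMS} 93B05, 93E20, 60H10

\section{Introduction}

Backward doubly stochastic differential equations (BDSDEs for short) were introduced by Pardoux and Peng \cite{PP} in connection with stochastic partial differential equations. Peng and Shi \cite{PS} coupled two of them that run in opposite directions. With a control $u$, their time-symmetric forward-backward equation (FBDSDE for short) reads
\begin{equation}\label{fb}
\left\{
\begin{array}{l}
-dx_t=F(t,x_t,z_t,y_t,q_t,u_t)dt+G(t,x_t,z_t,y_t,q_t,u_t)dW_t-z_tdB_t,\\
-dy_t=f(t,x_t,z_t,y_t,q_t,u_t)dt+g(t,x_t,z_t,y_t,q_t,u_t)dB_t-q_tdW_t,
\end{array}\right.
\end{equation}
where $x_0$ and $y_T$ are given and $dB$ is a backward It\^o differential. Maximum principles for doubly stochastic systems can be found in \cite{HPW,SW,ZS}.

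Ji, Wei and Zhang \cite{JWZ} studied \eqref{fb} under constraints at both ends. The data $x_0$ and $y_T$ lie in convex sets almost surely, but the resulting values $x_T$ and $y_0$ are constrained through finitely many expectations. They reach a sample-wise constraint on a resulting value only for an It\^o component whose diffusion coefficient is an invertible function of the control, as in Ji and Zhou \cite{JZ}. Such invertibility has a structural reason. Peng \cite{Peng} showed that a linear It\^o equation in $\R^n$ can reach every square integrable target with square integrable controls only if the control enters the diffusion with rank $n$. Under this condition he found a Kalman-type criterion. Later work treats approximate controllability \cite{BQT,Goreac}, controls that are less integrable in time \cite{LYZ,WYYY}, and algebraic classifications \cite{LW,Zuo}. We know of no corresponding criterion for doubly stochastic systems.

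In this paper we ask when all the end values of a doubly stochastic system can be prescribed sample-wise. We answer the question for every linear system with constant coefficients. Theorem \ref{main} shows that exact controllability, on one horizon or on all, is equivalent to two algebraic conditions. The first concerns only the noise coefficients. For a BDSDE with scalar noises and $g=g_yy+g_qq+g_uu$ it is
\begin{equation}\label{kal}
\operatorname{rank}\,[g_u,\ g_qg_u,\ \dots,\ g_q^{n-1}g_u]=n,
\end{equation}
which takes the place of Peng's condition $\operatorname{rank}g_u=n$. The gain comes from the dependence of $g$ on $q$: on the $k$-th Wiener chaos, the noise coefficients act as $k$ steps of a discrete-time control system. The second condition is a test of the type of Hautus \cite{Hautus}, with a matrix parameter for time and one for each Brownian motion.

The main difficulty is sufficiency. The lower order terms couple all the chaoses and are not compact, so the usual compactness-uniqueness argument is unavailable. We show instead that a failure of the observability inequality produces a formal series solution of the adjoint system. An algebraic argument then extracts a finite-dimensional obstruction from this series. The duality between control and observation \cite{DR}, the description of a system by its trajectories \cite{Willems}, and the measurement of regularity by distance to polynomials \cite{Campanato} are classical ideas that we use.

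We give three applications. The first makes the rank condition explicit for scalar noises. The second is a maximum principle in which all four values $x_0,y_0,x_T,y_T$ may be constrained almost surely, for systems close to a controllable linear one. The third shows that, for scalar noises and $n\geq2$, one scalar control is enough for a generic linear BDSDE.

Sections 2.1 and 2.2 contain the preliminaries and the formulation. The criterion is proved in section 2.3, and section 3 contains the applications.

\section{The main problem}

\subsection{Preliminaries}

Let $W$ and $B$ be independent Brownian motions in $\R^d$ and $\R^l$, with $d,l\geq1$. Put $\F_t=\F^W_{0,t}\vee\F^B_{t,T}$, where the subscripts indicate the increments that generate these completed $\sigma$-fields. Let $M^2$ be the space of square integrable processes on $[0,T]$ that are $\F_t$-measurable for a.e.\ $t$. We write $\|\cdot\|$ for the norms of $L^2$ and $M^2$, and $c$ for a constant that may change from line to line.

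Let $\X$ be the space of continuous $\R^n$-valued processes $x$, with $x_t\in L^2(\F_t)$ and $\E\sup_t|x_t|^2<\infty$, of the form
\[
dx_t=\dot x_t\,dt+\sum_{a=1}^d\nabla^W_ax_t\,dW^a_t-\sum_{b=1}^l\nabla^B_bx_t\,dB^b_t .
\]
Here $\dot x,\nabla^Wx,\nabla^Bx\in M^2$ are names for the integrands, which we regard as part of $x$. The following lemma consists of the existence theorem and the It\^o formula of \cite{PP}, together with their time reversals.

\begin{lemma}\label{ito}
The maps $x\mapsto(x_T,\dot x,\nabla^Bx)$ and $x\mapsto(x_0,\dot x,\nabla^Wx)$ are bijections from $\X$ onto $L^2(\F_T)\times M^2\times M^2$ and $L^2(\F_0)\times M^2\times M^2$, respectively. The Hilbert norm given by
\[
\|x\|_\X^2=\|x_0\|^2+\|\dot x\|^2+\|\nabla^Wx\|^2
\]
satisfies $\sup_t\|x_t\|+\|\nabla^Bx\|\leq c\|x\|_\X$. For $x,y\in\X$ and $t\leq T$,
\begin{equation}\label{prod}
\E\langle x_t,y_t\rangle-\E\langle x_0,y_0\rangle
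=\E\int_0^t\big(\langle\dot x,y\rangle+\langle x,\dot y\rangle+\langle\nabla^Wx,\nabla^Wy\rangle-\langle\nabla^Bx,\nabla^By\rangle\big)ds .
\end{equation}
\end{lemma}

\begin{lemma}\label{weak}
Let $\xi\in L^2(\F_0)$, $\eta\in L^2(\F_T)$ and $y,w^0,w^W,w^B\in M^2$. Suppose that \eqref{prod} holds at $t=T$ for every $x\in\X$, with $(\xi,\eta,w^0,w^W,w^B)$ in place of $(y_0,y_T,\dot y,\nabla^Wy,\nabla^By)$. Then $y$ agrees a.e.\ with an element of $\X$ having these end values and integrands.
\end{lemma}

\begin{proof}
Take $y'\in\X$ with $y'_T=\eta$, $\dot y'=w^0$ and $\nabla^By'=w^B$. Subtracting \eqref{prod} for $y'$ gives
\[
\E\langle x_0,y_0'-\xi\rangle=\E\int_0^T\big(\langle\dot x,y-y'\rangle+\langle\nabla^Wx,w^W-\nabla^Wy'\rangle\big)dt.
\]
The triple $(x_0,\dot x,\nabla^Wx)$ is arbitrary, so the three differences vanish.
\end{proof}

We shall also use processes with values in $\R^n\otimes\mathcal H$, where $\mathcal H$ is a separable Hilbert space. Our linear estimates extend to them, with constants independent of $\mathcal H$, by squaring and summing over an orthonormal basis. In particular, the restriction of $x\in\X$ to $[s,t]$ is such a process, driven by the increments on $[s,t]$, with $\mathcal H=L^2(\F^W_{0,s}\vee\F^B_{t,T})$.

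Next we introduce polynomial processes on $[0,1]$. For words $I=((a_\nu,i_\nu))_{\nu\leq p}$ and $J=((b_\nu,j_\nu))_{\nu\leq p'}$ with integers $i_\nu,j_\nu\geq0$, set
\[
W_I(t)=\int_{0<s_1<\dots<s_p<t}\prod_\nu\frac{s_\nu^{i_\nu}}{i_\nu!}dW^{a_\nu}_{s_\nu},\qquad
B_J(t)=\int_{t<s_1<\dots<s_{p'}<1}\prod_\nu\frac{s_\nu^{j_\nu}}{j_\nu!}dB^{b_\nu}_{s_\nu}.
\]
An empty word gives $1$. A \emph{monomial} is a process $e=\frac{t^i}{i!}W_I(t)B_J(t)$, and its \emph{weight} is
\[
|e|=2i+\sum_\nu(2i_\nu+1)+\sum_\nu(2j_\nu+1).
\]
The monomials are linearly independent in $M^2$, by uniqueness of chaos expansions. Let $\PP_w$ be the span, with vector coefficients, of those of weight at most $w$. Thus $\PP_w=0$ for $w<0$. On the integrand of a monomial, the dot differentiates in $t$, the operation $\nabla^W$ sets the last $W$-variable equal to $t$, and $\nabla^B$ sets the first $B$-variable equal to $t$. These operations lower the weight by $2$, $1$ and $1$. The dot maps $\PP_w$ onto $\PP_{w-2}$.

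A \emph{chain of length $k$} is a family $h=(h(\ba;\bb))$ of vectors in $\R^n$, where $\ba$ is a word in $\{1,\dots,d\}$, $\bb$ is a word in $\{1,\dots,l\}$, and their lengths satisfy $|\ba|+|\bb|=k$. We write $h_p$ for the part of $h$ with $|\ba|=p$, and $|h|$ for the Euclidean norm. When $d=l=1$, a chain is just a sequence of vectors $h_0,\dots,h_k$.

Let $\Delta_k=\{0<s_1<\dots<s_k<1\}$, with $\Delta_0$ a point. Consider a process $u\,W_IB_J$, where $u\in\R^n$ and $I,J$ have $k$ letters in all. We encode it by the chain-valued function on $\Delta_k$ whose entry at the noise indices of $(I;J)$ is its integrand, and whose other entries vanish.

\begin{lemma}\label{ker}
This encoding extends to an isometry $x\mapsto(h^k)_{k\geq0}$ from $\{x\in\X:\dot x=0\}$ onto $\bigoplus_kL^2(\Delta_k;\text{chains of length }k)$. The chaos kernels of $x_0$ and $x_1$ are $h^k_0$ and $h^k_k$. The kernels of $\nabla^Wx_t$ and $\nabla^Bx_t$ of order $p$ in $W$ and $k-1-p$ in $B$ are $h^k_{p+1}$ and $h^k_p$, both taken at $s_{p+1}=t$.
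\end{lemma}

\begin{proof}
For the processes $uW_IB_J$ the formulas follow from the rules above, and It\^o's isometry shows that the encoding is isometric on their span. Polynomials are dense in $L^2(\Delta_k)$. By chaos expansion, the corresponding pairs $(x_0,\nabla^Wx)$ are therefore dense in $L^2(\F_0)\times M^2$. Lemma \ref{ito} allows us to pass to the limit.
\end{proof}

\subsection{Problem formulation}

Let $A,C_a,D_b$ be real $n\times n$ matrices and $P,Q_a,R_b$ real $n\times m$ matrices. We consider
\begin{equation}\label{sys}
dy_t=(Ay_t+Pv_t)dt+\sum_{a=1}^d(C_ay_t+Q_av_t)dW^a_t-\sum_{b=1}^l(D_by_t+R_bv_t)dB^b_t .
\end{equation}
A \emph{trajectory} is a pair $(y,v)\in\X\times M^2$ satisfying \eqref{sys}. The process $v$ collects the control and the unknown integrands. A linear BDSDE with constant coefficients has this form with $v=(q,u)$. So does a linear FBDSDE \eqref{fb} with constant coefficients, with state $(x,y)$ and $v=(z,q,u)$.

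\begin{definition}
System \eqref{sys} is \emph{exactly controllable} on $[0,T]$ if the end values $(y_0,y_T)$ of its trajectories fill $L^2(\F_0;\R^n)\times L^2(\F_T;\R^n)$. It is \emph{approximately controllable} if they are dense in this space.
\end{definition}

For a well-posed FBDSDE, exact controllability has the usual meaning: for any data $x_0,y_T$, one can choose $u\in M^2$ so that $x_T$ and $y_0$ take any prescribed values.

For a chain $h$ of length $k\geq1$ and words with $|\ba|+|\bb|=k-1$, define
\[
(\sigma_kh)(\ba;\bb)=\sum_aQ_a^\top h(\ba a;\bb)-\sum_bR_b^\top h(\ba;b\bb)\in\R^m,
\]
and put $\sigma_0=0$.

\begin{definition}
A \emph{mode} of \eqref{sys} consists of a complex vector space $V$, linear operators $S,\Theta_a,\Lambda_b$ on $V$, and a nonzero linear map $X:\C^n\to V$ such that
\begin{align}
SX+XA+\sum_a\Theta_aXC_a-\sum_b\Lambda_bXD_b&=0,\label{m1}\\
XP+\sum_a\Theta_aXQ_a-\sum_b\Lambda_bXR_b&=0,\label{m2}\\
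[\Theta_a,\operatorname{ad}_S^i\Lambda_b]&=0\quad\text{for all }a,b\text{ and }i\geq0.\label{m3}
\end{align}
Here $\operatorname{ad}_S=[S,\cdot\,]$. The dimension of the mode is $\dim V$.
\end{definition}

Write $\Theta_{a,i}=\operatorname{ad}_S^i\Theta_a$ and $\Lambda_{b,i}=\operatorname{ad}_S^i\Lambda_b$. Applying $\operatorname{ad}_S$ repeatedly to \eqref{m3} shows that every $\Theta_{a,i}$ commutes with every $\Lambda_{b,j}$. Our two conditions are the following.

\medskip
(H1) The matrix $\sigma_N$ is injective for some $N\geq1$.

(H2) There is no finite-dimensional mode.
\medskip

\subsection{The controllability criterion}

\subsubsection{Duality and necessary conditions}

For $x\in\X$ put $\sigma x=\sum_aQ_a^\top\nabla_a^Wx-\sum_bR_b^\top\nabla_b^Bx$, and define $\D x=(\D_1x,\D_2x)$ by
\[
\D_1x=\dot x+A^\top x+\sum_aC_a^\top\nabla^W_ax-\sum_bD_b^\top\nabla^B_bx,\qquad \D_2x=P^\top x+\sigma x .
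\]
In the setting of Lemma \ref{ker}, the kernels of $\sigma x$ are $\sigma_kh^k$. By \eqref{prod}, every trajectory satisfies
\begin{equation}\label{dual}
\E\langle x_T,y_T\rangle-\E\langle x_0,y_0\rangle=\E\int_0^T\big(\langle\D_1x,y\rangle+\langle\D_2x,v\rangle\big)dt .
\end{equation}
We also introduce the bounded operator
\[
\mathcal L(y,v)=\big(y_0,\ y_T,\ \dot y-Ay-Pv,\ (\nabla^W_ay-C_ay-Q_av)_a,\ (\nabla^B_by-D_by-R_bv)_b\big)
\]
from $\X\times M^2$ to $L^2(\F_0)\times L^2(\F_T)\times(M^2)^3$.

\begin{lemma}\label{duality}
(i) Exact controllability implies $\|x_0\|+\|x_T\|\leq c\|\D x\|$ for all $x\in\X$.

(ii) If $\|x\|_\X\leq c\|\D x\|$ for all $x\in\X$, then $\mathcal L$ is onto. In particular, \eqref{sys} is exactly controllable.
\end{lemma}

\begin{proof}
(i) By \eqref{dual}, the set $\{(x_0,x_T):\|\D x\|\leq1\}$ is weakly bounded, hence bounded.

(ii) Given $(\xi,\eta,w^0,w^W,w^B)$, the functional
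\[
x\mapsto\E\langle x_T,\eta\rangle-\E\langle x_0,\xi\rangle-\E\int_0^T\big(\langle x,w^0\rangle+\langle\nabla^Wx,w^W\rangle-\langle\nabla^Bx,w^B\rangle\big)dt
\]
is bounded by $c\|\D x\|$. It therefore equals the right side of \eqref{dual} for some $y,v\in M^2$. Lemma \ref{weak} gives $y\in\X$ and $\mathcal L(y,v)=(\xi,\eta,w^0,w^W,w^B)$.
\end{proof}

\begin{lemma}\label{nec}
Approximate controllability implies (H2), and exact controllability implies (H1).
\end{lemma}

\begin{proof}
Suppose that there is a mode with $V=\C^r$. Put $\Theta_a(t)=(e^{tS}\Theta_ae^{-tS})^\top$ and $\Lambda_b(t)=(e^{tS}\Lambda_be^{-tS})^\top$, and solve the matrix equations
\[
\Phi_t=I+\sum_a\int_0^t\Theta_a(s)\Phi_s\,dW^a_s,\qquad\Psi_t=I+\sum_b\int_t^T\Lambda_b(s)\Psi_s\,dB^b_s .
\]
Every $\Lambda_b(t)$ commutes with every $\Theta_a(s)$, and hence with $\Phi_t$. For $\zeta\in\C^r$, the process $\zeta_t=e^{tS^\top}\Phi_t\Psi_t\zeta$ therefore has integrands $S^\top\zeta_t$, $\Theta_a^\top\zeta_t$ and $\Lambda_b^\top\zeta_t$. By \eqref{m1} and \eqref{m2}, $x_t=X^\top\zeta_t$ satisfies $\D x=0$. Moreover $\E x_0=X^\top\zeta\neq0$ for a suitable $\zeta$. Applying \eqref{dual} to the real or imaginary part of $x$ shows that the end values are not dense.

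Now assume exact controllability. Let $h$ be a chain of length $k\geq1$ with $h_k=0$. Take the process of Lemma \ref{ker} whose only kernel is the constant $\sqrt{k!}\,h$, transfer it to $[0,\tau]$ by Brownian scaling, and extend it by zero. The resulting $x\in\X$ satisfies, as $\tau\to0$,
\[
\|x_0\|=|h_0|,\qquad\|\D_2x\|=|\sigma_kh|+O(\sqrt\tau),\qquad\|\D_1x\|=O(1).
\]
Let $x'\in\X$ have $x'_0=0$, $\nabla^Wx'=0$ and $\dot x'=-\D_1x$. This drift is supported in $[0,\tau]$, so \eqref{prod} for $|x'|^2$ gives $\sup_t\|x'_t\|+\|\nabla^Bx'\|=O(\sqrt\tau)$. Hence $\|\D(x+x')\|\to|\sigma_kh|$. Lemma \ref{duality}(i), and the same construction on $[T-\tau,T]$, yield
\begin{equation}\label{disc}
|h_0|\leq c|\sigma_kh|\ \text{ if }h_k=0,\qquad|h_k|\leq c|\sigma_kh|\ \text{ if }h_0=0,
\end{equation}
with $c$ independent of $k$.

Let $h\in\ker\sigma_{2k}$, and choose $p$ maximizing $|h_p|$. Suppose that $p\leq k$. Freezing the first $p$ letters of $\ba$ and the last $k-p$ letters of $\bb$ turns $g_i=(1-i/k)h_{p+i}$, $0\leq i\leq k$, into a family of chains of length $k$. Each of the $k$ parts of $\sigma_kg$ has norm at most $c|h_p|/k$. Thus \eqref{disc} gives $|h_p|^2\leq c|h_p|^2/k$. The case $p>k$ is symmetric. For large $k$ we conclude that $h=0$.
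\end{proof}

\subsubsection{Reduction to finite-dimensional modes}

Define
\[
Z_j=\{h_j:h\in\ker\sigma_j\}\subset(\R^d)^{\otimes j}\otimes\R^n,
\]
and let $\pi_j$ be the orthogonal projection onto $Z_j^\perp$. In particular $Z_0=\R^n$ and $\pi_0=0$.

\begin{lemma}\label{chain}
Assume (H1).

(i) There is a constant $c$ such that every chain $h$ of any length $k$ satisfies
\[
|h|\leq c(|h_0|+|\sigma_kh|),\qquad|h|\leq c(|h_k|+|\sigma_kh|).
\]
For $k\geq N$ we have $|h|\leq c|\sigma_kh|$, and so $Z_k=0$.

(ii) Let $g$ be a family of chains of length $k$ indexed by the words $\ba'$ of length $j$, with entries $g(\ba'\ba;\bb)$. If $\sigma_kg=0$ and $g_0(\cdot\,;\bb)\in Z_j$ for every $\bb$, then $g_k\in Z_{j+k}$. Consequently, for an arbitrary such family,
\begin{equation}\label{glue}
|\pi_{j+k}g_k|\leq c_{j,k}(|\pi_jg_0|+|\sigma_kg|).
\end{equation}
\end{lemma}

\begin{proof}
(i) Let $k\geq N$. Freezing the first $p$ letters of $\ba$ and the last $k-N-p$ letters of $\bb$ gives a chain $h'$ of length $N$, and $|h'|^2\leq c|\sigma_Nh'|^2$. Sum over $p$ and the frozen letters. Every entry of $h$ occurs, and each entry of $\sigma_kh$ occurs at most $N$ times.

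For $k<N$ it suffices to check injectivity. Suppose that $\sigma_kh=0$ and $h_k=0$. Append $N-k$ letters $1$ to every $\bb$ and set all other entries equal to zero. This gives an element of $\ker\sigma_N$, so $h=0$. If $h_0=0$, prefix letters to $\ba$ instead.

(ii) For each $\bb$ of length $k$ choose $h^\bb\in\ker\sigma_j$ with $h^\bb_j=g_0(\cdot\,;\bb)$. Put $h(\ba;\bb'\bb)=h^\bb(\ba;\bb')$ for $|\ba|\leq j$, and $h=g$ for $|\ba|\geq j$. Then $h\in\ker\sigma_{j+k}$ and $h_{j+k}=g_k$. Estimate \eqref{glue} follows because the spaces are finite-dimensional.
\end{proof}

\begin{lemma}\label{alg}
Assume (H1). If there is a mode, then there is a finite-dimensional mode.
\end{lemma}

\begin{proof}
Here all chains are complex, and $\perp$ refers to the bilinear pairing. Put $U=X\C^n$. Call $\Theta_{a,i}$ and $\Lambda_{b,i}$ \emph{letters} of order $i$ and weight $2i+1$. Let $V^r_w$ be spanned by the images of $U$ under products of letters, each of order at most $r$, with total weight at most $w$. An omitted index is unrestricted. By \eqref{m1}, $SU\subset V_1^0$, and hence $SV^r_w\subset V^{r+1}_{w+2}$. We may therefore assume that $V=\bigcup_wV_w$.

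\emph{Step 1. Local finiteness.} We have $S^iU\subset V^{i-1}_{2i-1}$ for $i\geq1$. Applying $S^i$ to \eqref{m2} and using the Leibniz rule gives
\begin{equation}\label{lead}
\Big(\sum_a\Theta_{a,i}XQ_a-\sum_b\Lambda_{b,i}XR_b\Big)\C^m\subset V^i_{2i}.
\end{equation}
Let $\bi=(i_1,\dots,i_k)$, $w=\sum_\nu(2i_\nu+1)$ and $r=\max_\nu i_\nu$. For a chain $g$ of length $k$ define
\[
T_\bi g=\sum_{p=0}^k\sum_{\ba,\bb}\Theta_{a_1,i_1}\cdots\Theta_{a_p,i_p}\,\Lambda_{b_k,i_k}\cdots\Lambda_{b_{p+1},i_{p+1}}\,Xg(a_1\dots a_p;b_{p+1}\dots b_k).
\]
The two kinds of letters commute. So every product of $k$ letters applied to an element of $U$ has this form, and \eqref{lead} gives
\begin{equation}\label{low}
T_\bi(\operatorname{ran}\sigma_k^\top)\subset V^r_{w-1}.
\end{equation}
By Lemma \ref{chain}(i), $\sigma_k^\top$ is onto for $k\geq N$. Induction on the weight shows that $V^r$ is spanned by products of fewer than $N$ letters of order at most $r$ applied to $U$. Thus $\dim V^r<\infty$.

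The same lemma shows that every chain is congruent, modulo $\operatorname{ran}\sigma_k^\top$, to one supported at $p=0$, and also to one supported at $p=k$. By induction, $V_w$ is spanned by the products of weight at most $w$ of letters $\Lambda$ alone, applied to $U$. The same holds for the letters $\Theta$ alone.

Let $\Al$ be the unital algebra of operators generated by all $\Lambda_{b,i}$, and $\Al_r$ the one generated by those with $i\leq r$. Then $V=\Al U$. An element of $\Al$ commutes with the letters $\Theta$, so it is determined by its restriction to $U$. Since $\Al_rU\subset V^r$, each $\Al_r$ is finite-dimensional.

\emph{Step 2. A finite-dimensional $\Al$-module.} For a subspace $Y\subset V$ write $Y[j]=(\C^d)^{\otimes j}\otimes Y$. Operators act on the last factor. Put $U_j=XZ_j^\perp\subset U[j]$. Then $U_0=0$, and $U_j=U[j]$ for $j\geq N$. Hence there is a largest $j$ with $\Al U_j\neq V[j]$. Choose $r$ such that
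\begin{equation}\label{gen}
U[i]\subset\Al_rU_i\qquad\text{for all }i>j.
\end{equation}
This is possible because the inclusion is trivial for $i\geq N$.

For $\bi$ of length $k\geq1$ and weight $w$, define $\mu_\bi:V[j+k]\to V[j]$ by
\[
(\mu_\bi\varphi)(\ba')=\sum_\ba\Theta_{a_1,i_1}\cdots\Theta_{a_k,i_k}\varphi(\ba'\ba).
\]
This map commutes with $\Al$. Regard an element of $Z_{j+k}^\perp$ as a family of chains of length $k$ supported at $p=k$. By the transpose of Lemma \ref{chain}(ii), it is the sum of an element of $\operatorname{ran}\sigma_k^\top$ and a family $g$ supported at $p=0$ with all $g_0(\cdot\,;\bb)\in Z_j^\perp$. Applying $T_\bi$ and \eqref{low}, we get
\[
\mu_\bi U_{j+k}\subset\Al U_j+V_{w-1}[j].
\]
Together with \eqref{gen}, this yields
\[
\Al_r\,\mu_\bi U[j+k]\subset\Al U_j+\Al_rV_{w-1}[j].
\]
By Step 1, $V_w[j]$ is spanned by $U[j]$ and the spaces $\mu_\bi U[j+k]$ with $\bi$ of weight at most $w$. Induction on $w$ now gives $V[j]=\Al U_j+\Al_rU[j]$. Therefore $V[j]/\Al U_j$ is a nonzero finite-dimensional $\Al$-module.

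\emph{Step 3. Invariance under $S$.} Take a simple quotient of this module. By Burnside's theorem it gives a surjective homomorphism $\varrho:\Al\to\C^{p\times p}$ for some $p\geq1$. Its kernel $\mathfrak m$ satisfies $\mathfrak mV[j]\neq V[j]$, so $\mathfrak mV\neq V$.

The derivation $\delta=\operatorname{ad}_S$ preserves $\Al$. Hence
\[
\varrho_s(\alpha)=\sum_{i\geq0}\frac{s^i}{i!}\varrho(\delta^i\alpha)
\]
is a unital homomorphism into the matrices over $\C[[s]]$. By Step 1, each $\alpha\in\Al$ is annihilated by a nonzero complex polynomial. The eigenvalues of $\varrho_s(\alpha)$ are therefore complex constants, and so is its trace. Thus $\operatorname{tr}\varrho(\delta\alpha)=0$ for all $\alpha$. For $\alpha\in\mathfrak m$ and $\beta\in\Al$ it follows that
\[
0=\operatorname{tr}\varrho(\delta(\alpha\beta))=\operatorname{tr}\big(\varrho(\delta\alpha)\varrho(\beta)\big).
\]
Since $\varrho$ is onto, $\delta\mathfrak m\subset\mathfrak m$.

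Consequently $\mathfrak mV$ is invariant under $S$, $\Theta_a$ and $\Lambda_b$. The nonzero quotient $V/\mathfrak mV$ is generated over $\Al/\mathfrak m$ by the image of $U$. So this image is nonzero, and the quotient is a mode of dimension at most $np^2$.
\end{proof}

\subsubsection{Observability inequality}

A \emph{formal solution} is a formal series $\hat x=\sum_e\hat x_e\,e$ over all monomials, with $\hat x_e\in\C^n$, such that $\D\hat x=0$. The operator acts termwise. This makes sense because there are finitely many monomials of each weight.

\begin{lemma}\label{formal}
If some formal solution has a nonzero constant term, then there is a mode.
\end{lemma}

\begin{proof}
Define operators on monomials, and termwise on formal series, as follows. The operator $\Theta'_{a,i}$ deletes the first letter of $I$ if that letter is $(a,i)$, and gives zero otherwise. The operator $\Lambda'_{b,i}$ does the same with the last letter of $J$. The operator $S'$ applies to the integrand the sum of the partial derivatives in all its variables, including $t$.

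All three commute with the dot, $\nabla^W$ and $\nabla^B$. For $S'$ this holds because a simultaneous translation of all variables commutes with setting one of them equal to $t$. So they preserve the space $\mathcal S$ of formal solutions. Moreover,
\[
[\Theta'_{a,i},S']=\Theta'_{a,i+1},\qquad[\Lambda'_{b,i},S']=\Lambda'_{b,i+1},\qquad[\Theta'_{a,i},\Lambda'_{b,j}]=0 .
\]
Let $V$ be the algebraic dual of $\mathcal S$, and let $S,\Theta_a,\Lambda_b$ be the transposes of $S',\Theta'_{a,0},\Lambda'_{b,0}$. Then \eqref{m3} holds. Let $(Xu)(\hat x)$ be the pairing of $u$ with the constant term of $\hat x$. By assumption $X\neq0$. The series $\dot{\hat x}$, $\nabla^W_a\hat x$, $\nabla^B_b\hat x$ have the same constant terms as $S'\hat x$, $\Theta'_{a,0}\hat x$, $\Lambda'_{b,0}\hat x$. Taking constant terms in $\D\hat x=0$ therefore gives \eqref{m1} and \eqref{m2}.
\end{proof}

\begin{theorem}\label{obs}
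Assume (H1) and (H2). For every $T>0$ there is a constant $c$ such that $\|x\|_\X\leq c\|\D x\|$ for all $x\in\X$.
\end{theorem}

\begin{proof}
\emph{Step 1. Rescaling.} For small $\varepsilon>0$ let $\tau=\varepsilon^2$ and $\tilde x_t=x_{\tau t}$, $0\leq t\leq1$. This process is driven by the rescaled Brownian motions and takes values in $\R^n\otimes\mathcal H$, where $\mathcal H=L^2(\F^B_{\tau,T})$. A change of variables gives
\begin{equation}\label{resc}
\begin{split}
\Big\|\dot{\tilde x}+\varepsilon^2A^\top\tilde x+\varepsilon\sum_aC_a^\top\nabla^W_a\tilde x-\varepsilon\sum_bD_b^\top\nabla^B_b\tilde x\Big\|&\leq\varepsilon\|\D x\|,\\
\|\sigma\tilde x+\varepsilon P^\top\tilde x\|&\leq\|\D x\|.
\end{split}
\end{equation}
Let $x'$ be the driftless process with the same initial value and the same $\nabla^W$ as $\tilde x$. By \eqref{resc}, both $\|\tilde x-x'\|_\X$ and $\|\sigma x'\|$ are at most $c(\varepsilon\|\tilde x\|_\X+\|\D x\|)$. Lemmas \ref{ker} and \ref{chain}(i) give $\|x'\|_\X\leq c(\|x_0\|+\|\sigma x'\|)$. Hence, uniformly for small $\varepsilon$,
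\begin{equation}\label{apri}
\|\tilde x\|_\X\leq c(\|x_0\|+\|\D x\|).
\end{equation}
Using this on finitely many consecutive intervals, we obtain $\|x\|_\X\leq c_T(\|x_0\|+\|\D x\|)$. It remains to bound $\|x_0\|$.

\emph{Step 2. A downward induction.} Consider processes with values in $(\R^d)^{\otimes j}\otimes\R^n$, with $\D$ acting on each copy of $\R^n$. We claim that, for every $j\geq0$ and $T>0$,
\begin{equation}\label{cj}
\|x_0\|\leq c_{j,T}(\|\pi_jx_0\|+\|\D x\|).
\end{equation}
This is trivial for $j\geq N$, and the case $j=0$ proves the theorem.

Suppose that \eqref{cj} holds for all larger indices and all horizons, but fails for $j$ and some $T$. For each $\varepsilon=1/\nu$, $\nu\to\infty$, choose $x$ with
\[
\|x_0\|=1,\qquad\|\pi_jx_0\|+\|\D x\|\leq\varepsilon^\nu .
\]
We shall construct a formal solution with a nonzero constant term. By Lemmas \ref{formal} and \ref{alg}, this contradicts (H2).

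\emph{Step 3. Approximation by polynomials.} We show that, for every integer $w$,
\begin{equation}\label{exc}
\operatorname{dist}_\X(\tilde x,\PP_w)=O(\varepsilon^{w+1}).
\end{equation}
The coefficients of the polynomials lie in $(\R^d)^{\otimes j}\otimes\R^n\otimes\mathcal H$, and the constants may depend on $w$. For $w<0$ the assertion follows from \eqref{apri}. Let $w\geq0$ and assume it for smaller indices.

By \eqref{resc} and the induction hypothesis, $\dot{\tilde x}$ is within $O(\varepsilon^{w+1})$ of $\PP_{w-2}$ in $M^2$, and $\sigma\tilde x$ is within $O(\varepsilon^{w+1})$ of $\PP_{w-1}$. Since the dot maps $\PP_w$ onto $\PP_{w-2}$, we can write
\begin{equation}\label{dec}
\tilde x=z+x'+O(\varepsilon^{w+1})\ \text{ in }\X,\qquad z\in\PP_w,\quad\dot x'=0.
\end{equation}
Move into $z$ the orthogonal projection of $x'$ onto the driftless part of $\PP_w$. Let $\Pi_k$ be the projection of $L^2(\Delta_k)$ onto the orthogonal complement of the polynomials of degree at most $(w-k)/2$. The kernels $h^k$ of $x'$ now satisfy $\Pi_kh^k=h^k$. In particular $h^0=0$.

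By Lemma \ref{ker}, $\sigma x'$ is orthogonal to $\PP_{w-1}$, which contains $\sigma z$. Likewise $\pi_jx'_0$ is orthogonal to $\pi_jz_0$. Therefore
\[
\|\sigma x'\|+\|\pi_jx'_0\|=O(\varepsilon^{w+1}).
\]
Lemma \ref{chain} then gives
\begin{equation}\label{high}
\Big(\sum_{k\geq N}\|h^k\|^2\Big)^{1/2}+\sum_{1\leq k<N}\|\pi_{j+k}h^k_k\|=O(\varepsilon^{w+1}).
\end{equation}

To estimate the remaining kernels we use $x$ after time $\tau$. Fix $1\leq k<N$. For $t\geq\tau$, expand $x_t$ in the chaos of the rescaled increments of $W$ on $[0,\tau]$, take the $k$-th kernel, and apply $\Pi_k$. This operation is a contraction, and it acts only on noise prior to $\tau$. It produces a process $x''$ on $[\tau,T]$ with values in $(\R^d)^{\otimes(j+k)}\otimes\R^n\otimes L^2(\Delta_k)$ and with $\|\D x''\|\leq\|\D x\|$. It annihilates the terminal value $z_1$, so \eqref{dec} gives
\[
x''_\tau=h^k_k+O(\varepsilon^{w+1}).
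\]
Apply \eqref{cj} with index $j+k$ on $[\tau,\tau+T/2]$. The length of this interval does not depend on $\varepsilon$, so neither does the constant. With \eqref{high}, we get $\|h^k_k\|=O(\varepsilon^{w+1})$. Lemma \ref{chain}(i) gives the same bound for $\|h^k\|$. Thus $\|x'\|_\X=O(\varepsilon^{w+1})$, and \eqref{exc} follows.

\emph{Step 4. Passage to the limit.} Choose $z^w\in\PP_w$ with $\|\tilde x-z^w\|_\X=O(\varepsilon^{w+1})$. The constant $z^0$ has norm $1+O(\varepsilon)$. Pair all processes with a suitable unit vector of $(\R^d)^{\otimes j}\otimes\mathcal H$, depending on $\varepsilon$. They become $\R^n$-valued, the upper bounds persist, and we can arrange that $|z^0|\geq1/(2\sqrt n)$.

We have $z^w-z^{w-1}=O(\varepsilon^w)$ in the finite-dimensional space $\PP_w$. So, for $w\geq|e|$, the coefficient $z^w_e$ of a monomial $e$ is $O(\varepsilon^{|e|})$, and it depends on $w$ only through a term $O(\varepsilon^{|e|+1})$. Along a diagonal subsequence, all the limits
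\[
\hat x_e=\lim_{\varepsilon\to0}\varepsilon^{-|e|}z^w_e
\]
exist and are independent of $w\geq|e|$. The constant term of $\hat x$ is nonzero.

Fix $e$ and take $w\geq|e|+2$. Substituting $z^w$ for $\tilde x$ in \eqref{resc} gives two polynomials of norm $O(\varepsilon^{w+1})$. Divide their coefficients of $e$ by $\varepsilon^{|e|+2}$ and $\varepsilon^{|e|+1}$, respectively, and let $\varepsilon\to0$. We find that the coefficients of $e$ in $\D_1\hat x$ and $\D_2\hat x$ vanish. So $\hat x$ is a formal solution, which is the required contradiction.
\end{proof}

\subsubsection{The main theorem}

\begin{theorem}\label{main}
For the constant coefficient system \eqref{sys}, with any $n,m,d,l\geq1$, the following statements are equivalent:

(i) it is exactly controllable on $[0,T]$ for every $T>0$;

(ii) it is exactly controllable on $[0,T]$ for some $T>0$;

(iii) it satisfies (H1) and is approximately controllable on $[0,T]$ for some $T>0$;

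(iv) it satisfies (H1) and (H2).

\noindent In this case $\mathcal L$ has a bounded linear right inverse for every $T>0$.
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). By Lemma \ref{nec}, (ii) implies (iii) and (iii) implies (iv). Under (iv), Theorem \ref{obs} and Lemma \ref{duality}(ii) show that $\mathcal L$ is a surjection between Hilbert spaces for every $T$. This gives (i) and the last assertion.
\end{proof}

\begin{remark}
Condition (H2) is a finite test in the following sense. There is $r_*=r_*(n,m,d,l,N)$ such that, if $\sigma_N$ is injective and a mode exists, then one exists of dimension at most $r_*$.

Indeed, otherwise there are such systems whose smallest modes have dimensions tending to infinity. Their ultraproduct is a system over an algebraically closed field of characteristic zero, with injective $\sigma_N$ and with a mode. Lemma \ref{alg} uses only the linear-algebraic content of Lemma \ref{chain}, so it holds over this field and gives a mode of some finite dimension $r$. Having such a mode is a first-order property, since \eqref{m3} is needed only for $i<r^2$. By {\L}o\'s's theorem, infinitely many of the systems have a mode of dimension $r$, a contradiction.

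We have no explicit value for $r_*$, and no bound on $N$ for multidimensional noises.
\end{remark}

\section{Applications}

\subsection{Systems with scalar noises}

Let $d=l=1$, and drop the indices $a,b$.

\begin{theorem}\label{pencil}
Condition (H1) holds if and only if $\operatorname{rank}(\alpha Q-\beta R)=n$ for every $(\alpha,\beta)\in\C^2\setminus\{0\}$.
\end{theorem}

\begin{proof}
If $(\alpha Q-\beta R)^\top\varphi=0$ with $\varphi\neq0$, then $h_p=\alpha^p\beta^{N-p}\varphi$ defines a nonzero complex element of $\ker\sigma_N$ for every $N$. Conversely, $\sigma_N^\top$ is multiplication by $\alpha Q-\beta R$, acting from homogeneous vector polynomials of degree $N-1$ to those of degree $N$. Suppose that the maximal minors have no common zero except the origin. By the Nullstellensatz they generate all monomials of sufficiently high degree. Cramer's rule then shows that $\sigma_N^\top$ is onto for large $N$.
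\end{proof}

For a linear FBDSDE \eqref{fb}, condition (H1) thus says that
\[
\begin{pmatrix}\alpha G_z-\beta I&\alpha G_q&\alpha G_u\\ \beta g_z&\beta g_q-\alpha I&\beta g_u\end{pmatrix}
\]
has full row rank for all $(\alpha,\beta)\neq0$. For the BDSDE
\begin{equation}\label{bd}
-dy_t=(f_yy_t+f_qq_t+f_uu_t)dt+(g_yy_t+g_qq_t+g_uu_t)dB_t-q_tdW_t ,
\end{equation}
the equation $\sigma_Nh=0$ reads $h_{p+1}=g_q^\top h_p$ and $g_u^\top h_p=0$ for $p<N$. So (H1) is the Kalman condition \eqref{kal}. Equations \eqref{m1} and \eqref{m2} become
\begin{equation}\label{bm}
SX=Xf_y+\Lambda Xg_y,\qquad\Theta X=Xf_q+\Lambda Xg_q,\qquad0=Xf_u+\Lambda Xg_u .
\end{equation}

\begin{remark}
Suppose that $u=(u_1,u_2)$, that the $dB$ coefficient is $u_1$, and that the drift is $f_yy+f_1u_1+f_2u_2$. By \eqref{bm}, the kernel of $X$ is a proper subspace that is invariant under $f_y,f_1$ and contains the range of $f_2$. Conversely, the quotient by any such subspace is a mode with $\Theta=0$. So (H2) becomes the rank condition of Peng \cite{Peng}. If $f_2=0$ and $f_y,f_1$ generate the full matrix algebra, modes exist and all have dimension at least $n$. Scalar spectral parameters are therefore not enough in (H2).
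\end{remark}

\subsection{Maximum principle with sample-wise constraints at both ends}

We return to arbitrary $d,l$ and consider the nonlinear system
\begin{equation}\label{nl}
dy_t=F^0(t,y_t,v_t)dt+F^W(t,y_t,v_t)dW_t-F^B(t,y_t,v_t)dB_t .
\end{equation}
Let $K_1,K_2\subset\R^n$ be nonempty closed convex sets. The problem is to minimize
\[
J(y,v)=\E\Big[\int_0^T\ell(t,y_t,v_t)dt+\phi(y_0)+\psi(y_T)\Big]
\]
over the trajectories of \eqref{nl} with $y_0\in K_1$ and $y_T\in K_2$ almost surely. For \eqref{fb}, this constrains both $(x_0,y_0)$ and $(x_T,y_T)$. We assume:

\medskip
(H3) The coefficient $(F^0,F^W,F^B)$ belongs to $M^2$ for each fixed $(y,v)$ and is $C^1$ in $(y,v)$. Its Jacobian is everywhere within distance $\delta$ of the coefficient matrix of \eqref{sys}. The functions $\ell,\phi,\psi$ are deterministic and $C^1$, with derivatives of at most linear growth.
\medskip

For $x\in\X$ define the Hamiltonian
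\[
H=\langle x,F^0\rangle+\langle\nabla^Wx,F^W\rangle-\langle\nabla^Bx,F^B\rangle+\ell .
\]

\begin{theorem}
Let \eqref{sys} satisfy (H1) and (H2). There is $\delta>0$, depending only on \eqref{sys} and $T$, such that under (H3) system \eqref{nl} is exactly controllable. Moreover, for every optimal pair $(y^*,v^*)$ there is $x\in\X$ such that, along this pair,
\[
\dot x=-H_y,\qquad H_v=0\qquad\text{a.e., a.s.,}
\]
and almost surely
\[
\left\{
\begin{array}{ll}
\langle\phi_y(y_0^*)+x_0,\ \xi-y_0^*\rangle\geq0&\text{for all }\xi\in K_1,\\
\langle\psi_y(y_T^*)-x_T,\ \eta-y_T^*\rangle\geq0&\text{for all }\eta\in K_2.
\end{array}\right.
\]
\end{theorem}

\begin{proof}
Write $Y=(y,v)$. System \eqref{nl} with end values $\xi,\eta$ takes the form $\mathcal LY=(\xi,\eta,0)+\mathcal N(Y)$. Here the first two components of $\mathcal N$ vanish, and $\mathcal N$ is Lipschitz with constant $c\delta$. Let $\mathcal R$ be the right inverse given by Theorem \ref{main}, and choose $\delta$ with $c\delta\|\mathcal R\|\leq\frac12$. The contraction $Y\mapsto\mathcal R((\xi,\eta,0)+\mathcal N(Y))$ has a fixed point, which proves controllability.

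Let $\mathcal N'$ be the G\^ateaux derivative of $\mathcal N$ at $Y^*$. The operator $\mathcal L_*=\mathcal L-\mathcal N'$ is onto, since $\mathcal L_*\mathcal R=I-\mathcal N'\mathcal R$ is invertible. Take admissible random end values $\xi,\eta$ and any $\hat Y=(\hat y,\hat v)$ with $\mathcal L_*\hat Y=(\xi-y_0^*,\eta-y_T^*,0)$. For $0<\rho\leq1$, the contraction principle solves
\[
w=\mathcal N(Y^*+\rho\hat Y+\mathcal Rw)-\mathcal N(Y^*)-\rho\mathcal N'\hat Y ,
\]
and dominated convergence gives
\[
\|w\|\leq2\|\mathcal N(Y^*+\rho\hat Y)-\mathcal N(Y^*)-\rho\mathcal N'\hat Y\|=o(\rho).
\]
Then $Y^*+\rho\hat Y+\mathcal Rw$ is a trajectory with end values $(1-\rho)(y_0^*,y_T^*)+\rho(\xi,\eta)$. It is feasible, so $J'(Y^*)\hat Y\geq0$.

In particular, the functional $\hat Y\mapsto\E\int_0^T(\langle\ell_y,\hat y\rangle+\langle\ell_v,\hat v\rangle)dt$ vanishes on $\ker\mathcal L_*$. Since $\mathcal L_*$ is onto, this functional is the inner product of $\mathcal L_*\hat Y$ with an element of the target space, which we write as $(\xi^\circ,-\eta^\circ,x,\gamma,-\zeta)$. Form $H$ with $\gamma,\zeta$ in place of $\nabla^Wx,\nabla^Bx$. Varying $\hat v$ gives $H_v=0$. Varying $\hat y$ gives
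\[
\E\langle\eta^\circ,\hat y_T\rangle-\E\langle\xi^\circ,\hat y_0\rangle
=\E\int_0^T\big(\langle x,\dot{\hat y}\rangle-\langle H_y,\hat y\rangle+\langle\gamma,\nabla^W\hat y\rangle-\langle\zeta,\nabla^B\hat y\rangle\big)dt .
\]
By Lemma \ref{weak}, $x\in\X$, with end values $\xi^\circ,\eta^\circ$ and integrands $-H_y,\gamma,\zeta$. The inequality $J'(Y^*)\hat Y\geq0$ now reads
\[
\E\langle\phi_y(y_0^*)+x_0,\xi-y_0^*\rangle+\E\langle\psi_y(y_T^*)-x_T,\eta-y_T^*\rangle\geq0 .
\]
To obtain the first almost sure inequality, take $\eta=y_T^*$ and replace $y_0^*$, on an arbitrary event of $\F_0$, by a point of a countable dense subset of $K_1$. The second follows in the same way.
\end{proof}

\subsection{BDSDEs with one scalar control}

Consider \eqref{bd} with $u_t\in\R$. Put $\mathsf A(\lambda)=f_q+\lambda g_q$, $\mathsf b(\lambda)=f_u+\lambda g_u$ and
\[
\Gamma(\lambda)=[\mathsf b,\ \mathsf A\mathsf b,\ \dots,\ \mathsf A^{n-1}\mathsf b](\lambda).
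\]
The polynomial $\det\Gamma$ has degree at most $\nu=n(n+1)/2$. Its coefficient of $\lambda^\nu$ is the determinant of the matrix in \eqref{kal}. At a simple root $\lambda_i$, the left kernel of $\Gamma(\lambda_i)$ is spanned by one row vector $\varphi_i$. By the Cayley--Hamilton theorem, $\varphi_i\mathsf A(\lambda_i)=\theta_i\varphi_i$ for some $\theta_i\in\C$.

\begin{theorem}\label{single}
(i) Suppose that $\det\Gamma\not\equiv0$ has $\nu$ distinct roots and that $\theta_1,\dots,\theta_\nu$ are distinct. Then \eqref{bd} is exactly controllable if and only if no $\varphi_i$ is a left eigenvector of $f_y+\lambda_ig_y$.

(ii) For every $n\geq2$, equation \eqref{bd} with one scalar control is exactly controllable for all coefficients outside a proper algebraic subset.
\end{theorem}

\begin{proof}
(i) Condition (H1) holds because $\det\Gamma$ has degree $\nu$. If some $\varphi_i$ is such an eigenvector, then $X=\varphi_i$, $\Lambda=\lambda_i$, $\Theta=\theta_i$, with $S$ the eigenvalue, solve \eqref{bm}. This is a one-dimensional mode.

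Conversely, suppose that a mode exists. Let $\lambda$ act on $V$ as $\Lambda$, and extend $X$ to a $\C[\lambda]$-linear map on $\C[\lambda]^n$. By \eqref{bm}, $\Theta X=X\mathsf A$ and $X\mathsf b=0$. So $X$ vanishes on $\Gamma\C[\lambda]^n$. The quotient by this submodule has dimension $\deg\det\Gamma=\nu$. By interpolation, $p\mapsto(\varphi_ip(\lambda_i))_i$ identifies it with $\C^\nu$. It follows that
\[
X=\sum_kv_k\varphi_k\ \text{ on }\C^n,\qquad\Lambda v_k=\lambda_kv_k,\qquad\Theta v_k=\theta_kv_k,
\]
for some $v_k\in V$. Choose $i$ with $v_i\neq0$. Take polynomials $\alpha,\beta$ with $\alpha(\lambda_k)=\beta(\theta_k)=\delta_{ik}$, and put $\Pi=\alpha(\Lambda)\beta(\Theta)$. The operator $[S,\beta(\Theta)]$ commutes with $\Lambda$. Hence, for $k\neq i$,
\[
\Pi Sv_k=\alpha(\Lambda)S\beta(\Theta)v_k-[S,\beta(\Theta)]\alpha(\Lambda)v_k=0 .
\]
Applying $\Pi$ to the first equation of \eqref{bm} gives
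\[
(\Pi Sv_i)\varphi_i=v_i\,\varphi_i(f_y+\lambda_ig_y).
\]
So $\varphi_i$ is a left eigenvector of $f_y+\lambda_ig_y$. Theorem \ref{main} proves (i).

(ii) Consider the complex coefficients that satisfy the hypotheses of (i) and for which no $\varphi_i$ is such an eigenvector. They form a constructible set, by Chevalley's theorem. This set is open in the usual topology, because simple roots and their kernels vary continuously. It is nonempty by the example below. It therefore contains the complement of a proper algebraic set, whose real points form a proper real algebraic set.
\end{proof}

\textbf{Example:} Let $n\geq2$ and $\kappa_i=2^{-2^i}$. With the convention $y^{n+1}=-y^1$, consider
\begin{equation}\label{ex}
-dy^i_t=(y^{i+1}_t+\kappa_i^2q^i_t+2\kappa_iu_t)dt+(\kappa_iq^i_t+u_t)dB_t-q^i_tdW_t,\qquad1\leq i\leq n .
\end{equation}
Since $\kappa_i\leq\frac14$, this BDSDE is well posed by \cite{PP}. The Vandermonde formula gives
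\[
\det\Gamma(\lambda)=\prod_{i<j}(\kappa_j-\kappa_i)\prod_{i\leq j}(\lambda+\kappa_i+\kappa_j).
\]
At the root $-\kappa_i-\kappa_j$ we have $\theta=-\kappa_i\kappa_j$ and $\varphi=e_i^\top+e_j^\top$, where $e_1,\dots,e_n$ is the standard basis. Binary expansions show that the sums $\kappa_i+\kappa_j$, $i\leq j$, are distinct, and that the products are distinct too.

Here $g_y=0$ and $f_y$ is a signed cyclic shift. For $n=2$ it has no real left eigenvector. For $n\geq3$ its left eigenvectors have no zero coordinate. So none of the vectors $\varphi$ is a left eigenvector, and Theorem \ref{single}(i) applies. For any $T>0$, $\eta\in L^2(\F^W_{0,T};\R^n)$ and $\xi\in L^2(\F^B_{0,T};\R^n)$, there is one scalar control $u\in M^2$ for which the solution of \eqref{ex} with $y_T=\eta$ satisfies $y_0=\xi$ almost surely.

\begin{thebibliography}{99}

\bibitem{BQT} R. Buckdahn, M. Quincampoix and G. Tessitore, A characterization of approximately controllable linear stochastic differential equations, in \emph{Stochastic Partial Differential Equations and Applications VII}, Chapman \& Hall/CRC, 2006, 53--60.

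\bibitem{Campanato} S. Campanato, Propriet\`a di una famiglia di spazi funzionali, \emph{Ann. Scuola Norm. Sup. Pisa} 18 (1964), 137--160.

\bibitem{DR} S. Dolecki and D. L. Russell, A general theory of observation and control, \emph{SIAM J. Control Optim.} 15 (1977), 185--220.

\bibitem{Goreac} D. Goreac, A Kalman-type condition for stochastic approximate controllability, \emph{C. R. Math. Acad. Sci. Paris} 346 (2008), 183--188.

\bibitem{HPW} Y. Han, S. Peng and Z. Wu, Maximum principle for backward doubly stochastic control systems with applications, \emph{SIAM J. Control Optim.} 48 (2010), 4224--4241.

\bibitem{Hautus} M. L. J. Hautus, Controllability and observability conditions of linear autonomous systems, \emph{Indag. Math.} 31 (1969), 443--448.

\bibitem{JWZ} S. Ji, Q. Wei and X. Zhang, A maximum principle for controlled time-symmetric forward-backward doubly stochastic differential equation with initial-terminal sate constraints, \emph{Abstr. Appl. Anal.} (2012), Article ID 537376; arXiv:1005.3085.

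\bibitem{JZ} S. Ji and X. Y. Zhou, A maximum principle for stochastic optimal control with terminal state constraints, and its applications, \emph{Commun. Inf. Syst.} 6 (2006), 321--338.

\bibitem{LW} Q. L\"u and Y. Wang, A unified Kalman-type classification of controllability for linear stochastic systems, arXiv:2610.14975.

\bibitem{LYZ} Q. L\"u, J. Yong and X. Zhang, Representation of It\^o integrals by Lebesgue/Bochner integrals, \emph{J. Eur. Math. Soc.} 14 (2012), 1795--1823.

\bibitem{PP} E. Pardoux and S. Peng, Backward doubly stochastic differential equations and systems of quasilinear SPDEs, \emph{Probab. Theory Related Fields} 98 (1994), 209--227.

\bibitem{Peng} S. Peng, Backward stochastic differential equation and exact controllability of stochastic control systems, \emph{Progr. Natur. Sci.} 4 (1994), 274--284.

\bibitem{PS} S. Peng and Y. Shi, A type of time-symmetric forward-backward stochastic differential equations, \emph{C. R. Math. Acad. Sci. Paris} 336 (2003), 773--778.

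\bibitem{SW} J. Song and M. Wang, On mean-field control problems for backward doubly stochastic systems, \emph{ESAIM Control Optim. Calc. Var.} 30 (2024), Paper No. 20.

\bibitem{WYYY} Y. Wang, D. Yang, J. Yong and Z. Yu, Exact controllability of linear stochastic differential equations and related problems, \emph{Math. Control Relat. Fields} 7 (2017), 305--345.

\bibitem{Willems} J. C. Willems, Paradigms and puzzles in the theory of dynamical systems, \emph{IEEE Trans. Automat. Control} 36 (1991), 259--294.

\bibitem{ZS} L. Zhang and Y. Shi, Maximum principle for forward-backward doubly stochastic control systems and applications, \emph{ESAIM Control Optim. Calc. Var.} 17 (2011), 1174--1197.

\bibitem{Zuo} X. Zuo, Hautus criteria for exact controllability and stabilizability of discrete-time backward-structured stochastic linear systems, arXiv:2608.21933.

\end{thebibliography}

\end{document}
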